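# A Folk Theorem for Safe Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy in a repeated game is *safe* if it guarantees a prescribed expected payoff, such as the maximin value, whatever the other players do. Outside two-player zero-sum games, safety can conflict with equilibrium. We determine what remains of the folk theorem when every player must be safe. The setting is a finite $n$-player game with perfect monitoring and discounting, with any guarantees up to and including the maximin values. Safety gives each player an explicit *floor*, which can exceed his minmax value, and sometimes a *ceiling*. Every Nash equilibrium in safe strategies respects these bounds. Conversely, suppose that "gifts" can spread to all players and that the feasible payoffs within the bounds have nonempty interior. Then the payoffs of safe subgame-perfect equilibria converge to exactly that set as players become patient. If either condition fails, all safe equilibrium payoffs lie in one hyperplane. In large games with independent uniform payoffs, exact safety asymptotically costs nothing. For two-player games in which both players have gift-giving maximin strategies, we also determine, up to the boundary, the payoffs of safe equilibria that approximately best respond to stationary gift-giving opponents.

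Additional Key Words and Phrases: Game theory, repeated games, safe opponent exploitation, multiagent learning

## 1. INTRODUCTION

The designer of an agent for a repeated interaction would like two assurances. The agent should be *safe*, earning its maximin value even against hostile opponents. It should also be *stable*, so that when such agents meet, nobody gains by switching to another design. In two-player zero-sum games these assurances coincide. Elsewhere, equilibrium strategies need not guarantee the maximin value, and maximin strategies need not be in equilibrium [Aumann and Maschler 1972].

Repetition enlarges both sets of strategies. The folk theorem supports essentially every feasible and individually rational payoff in equilibrium [Fudenberg and Maskin 1986]. However, its strategies extend trust and carry out costly punishments, and both can be unsafe. Ganzfried and Sandholm [2015] showed that repetition also creates new safe strategies: a player who has received *gifts* from an opponent can put them at risk. They observed that their method selects among the equilibria of a repeated zero-sum game, and that its safety guarantee carries over to general-sum and multiplayer games. In those games safety no longer implies equilibrium, which leads to the following question.

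> **Which outcomes of a repeated game can be sustained in equilibrium if every player insists on a safe strategy?**

Earlier work addresses neighboring questions. Powers et al. [2007] combine approximate safety with good performance in self-play and against target classes of opponents. Roman et al. [2021] show that safety and cooperation conflict in social dilemmas, and that a small amount of risk can be reinvested to build cooperation. McCracken and Bowling [2004] and Müller et al. [2025] obtain approximate safety for a single learner. Ganzfried [2022] defines a one-shot "safe equilibrium" in which opponents act arbitrarily with a given probability. Cavounidis et al. [2025] prove a folk theorem under a different requirement, robustness to the discount factor. To our knowledge, the equilibrium payoffs of safe strategies have not been characterized, even for two players.

Our main result, Theorem 7.3, gives such a characterization under perfect monitoring. Safety has three effects.

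1. A player who insists on his maximin value must play maximin until he receives a gift. Gifts must therefore be able to spread from player to player. We call this *gift-connectedness*.
2. Punishers must stay within their guarantees, and a deviator can weaken them further by withholding gifts. This raises his minmax value to a *floor* $\underline w_i$.
3. A player whom safety forces to randomize must be indifferent among the actions he uses. Some of these may withhold the gifts that everyone needs. This imposes a *ceiling* $\overline w_i$ on his payoff.

There are no other restrictions in the full-dimensional case. If the game is gift-connected and

$$P=\{v\text{ feasible}:\ \underline w_i\le v_i\le\overline w_i\text{ for all }i\}$$

has nonempty interior, then safe Nash payoffs and safe subgame-perfect payoffs both converge to $P$. Safety and equilibrium both hold exactly. If either hypothesis fails, no full-dimensional set of payoffs can be sustained at any discount factor.

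Section 2 discusses scope and methods, and Section 3 gives background. Section 4 defines safety and gifts and presents two examples. Section 5 defines floors and ceilings and proves that they are necessary. Section 6 constructs safe plans of play, and Section 7 turns them into equilibria. Section 8 treats random games, Section 9 adds opponent exploitation, and Section 10 concludes.

## 2. SCOPE AND SOURCES OF THE APPROACH

### 2.1. Players may demand different guarantees

Each player may demand any guarantee up to his maximin value. The theorem thus covers exact safety, approximate safety, and interactions between safe agents and unconstrained ones. With vacuous guarantees it reduces to the usual full-dimensional folk theorem. Deviations are unrestricted throughout, so safety selects among ordinary equilibria.

### 2.2. Ideas taken from earlier work

Gifts and the accounts that record them are due to Ganzfried and Sandholm [2015], and Lemmas 4.3 and 4.4 adapt their arguments. Section 6 uses the potential function of Blackwell [1956]. Section 7 follows the self-generation method of Abreu et al. [1990] and Fudenberg et al. [1994], applied to blocks of rounds as in Hörner et al. [2011]. Its balanced transfers follow d'Aspremont and Gérard-Varet [1979] and Athey and Segal [2013]. That forced randomization can cap a payoff is familiar from games with short-run players [Fudenberg et al. 1990].

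The new parts are the bounds themselves and the construction that attains them from empty accounts. Treating the accounts as the state of a stochastic game does not give the result from existing folk theorems. The accounts constrain mixed actions, they do not bind a deviator, and one player may be able to keep another's account empty forever.

## 3. BACKGROUND ON REPEATED GAMES

The stage game has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_i$, and payoffs $u:A\to\mathbb R^n$, where $A=\prod_iA_i$. Payoffs extend multilinearly to profiles of independent mixed actions. The *feasible set* $V$ is the convex hull of $u(A)$. The *maximin value* of player $i$ is

$$m_i=\max_{x_i\in\Delta(A_i)}\ \min_{a_{-i}}\ u_i(x_i,a_{-i}).$$

It is at most his *minmax value*, $\min_{x_{-i}}\max_{a_i}u_i(a_i,x_{-i})$.

The game is played in rounds $t=1,2,\dots$. All realized actions are observed. Mixed actions are not observed, and there is no public randomization. A strategy $\sigma_i$ assigns a mixed action $\sigma_i(h)$ to every history $h$. For $\delta\in(0,1)$ the payoff vector is

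$$U(\sigma)=(1-\delta)\,E\sum_{t\ge1}\delta^{t-1}u(a^t).$$

A profile is a *subgame-perfect equilibrium* if it induces a Nash equilibrium after every history. Equivalently, no player gains by deviating at a single history.

## 4. SAFETY AND GIFTS

Fix a *guarantee* $c_i\le m_i$ for each player.

*Definition 4.1.* A strategy $\sigma_i$ is *safe* if $U_i(\sigma_i,\tau_{-i})\ge c_i$ for all $\tau_{-i}$. An equilibrium is safe if all of its strategies are. We speak of *exact safety* when $c=m$.

*Definition 4.2.* Let $X_j$ be the set of mixed actions $x_j$ with $u_j(x_j,a_{-j})\ge c_j$ for all $a_{-j}$. A profile $a_{-j}$ is a *gift* for $j$ if $u_j(x_j,a_{-j})>c_j$ for some $x_j\in X_j$. In that case we also say that $a=(a_j,a_{-j})$ gives a gift to $j$.

If $c_j=m_j$, then $X_j$ is the set of maximin strategies. If $c_j<m_j$, every profile is a gift for $j$.

In the proofs, except in Section 8, we subtract $c$ from $u$ and rescale so that $c=0$ and $\|u(a)\|_2\le1$.

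If player $j$'s strategy prescribes $x_j^t$ in round $t$, his *account* after $T$ rounds is

$$k_j^T=\sum_{t\le T}\bigl(u_j(x_j^t,a_{-j}^t)-c_j\bigr).$$

Given the strategy, this is a function of the public history.

LEMMA 4.3. *A strategy whose account is nonnegative after every history is safe for every $\delta$. It also guarantees $c_j$ per round in expectation over every finite horizon.*

PROOF. Against any opponents, $E[k_j^T]=E\sum_{t\le T}u_j(a^t)$. Summation by parts gives $U_j=(1-\delta)^2\sum_T\delta^{T-1}E[k_j^T]\ge0$. □

LEMMA 4.4. *Let $\sigma_j$ be safe, and suppose some profile is not a gift for $j$. Let $h$ be a history in which $j$ received no gift and each of his actions had positive probability under $\sigma_j$. Then $\sigma_j(h)\in X_j$.*

PROOF. The hypothesis forces $m_j=c_j=0$. For any history $h$, let $g(h)$ be the worst-case payoff of the continuation of $\sigma_j$. The others can hold $j$ to at most $0$ in each round, so $g\le0$. For every $a_{-j}$,

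$$g(h)\le(1-\delta)\,u_j(\sigma_j(h),a_{-j})+\delta\sum_{a_j}\sigma_j(h)(a_j)\,g(h,a).$$

Suppose $g(h)=0$. Then the first term is nonnegative for every $a_{-j}$, so $\sigma_j(h)\in X_j$. If $a_{-j}$ is not a gift, that term is zero. Hence $g(h,a)=0$ for each $a_j$ in the support of $\sigma_j(h)$. Safety gives $g=0$ at the empty history, and induction completes the proof. □

### 4.1. A game in which no equilibrium is safe

| | Swerve | Dare |
|---|---|---|
| **Swerve** | 3, 3 | 1, 4 |
| **Dare** | 4, 1 | 0, 0 |

*Fig. 1. Chicken.*

Both maximin values in Figure 1 are $1$. Let both guarantees be $1-\epsilon$. Against an opponent who always dares, a safe player must swerve with discounted frequency at least $1-\epsilon$. Each player can therefore obtain $4-4\epsilon$ against a safe opponent. Total payoffs never exceed $6$, so for $0\le\epsilon<1/4$ there is no safe Nash equilibrium at any discount factor.

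### 4.2. A game in which safety caps a payoff

| | L | R | G |
|---|---|---|---|
| **H** | 1, 0 | −1, 0 | 4, −1 |
| **T** | −1, 1 | 1, 1 | 5, 5 |

*Fig. 2. A game with a ceiling.*

Take $c=m=(0,0)$ in Figure 2. Player 1's only maximin strategy is uniform, and player 2's maximin strategies are the mixtures of L and R. The gifts are T and G.

The profile (T, G) is a strict stage equilibrium and is best for both players. Safe players can reach it, since one play of T pays for a trial of G, which in turn lets player 1 stop randomizing.

Nevertheless, player 1 earns at most $1$ in every safe equilibrium. As long as he has played only H, Lemma 4.4 confines player 2 to L and R, and hence confines player 1 to the uniform mixture. He must be indifferent at each such history. Playing H forever is therefore a best response, and it earns at most $1$.

## 5. FLOORS AND CEILINGS

Think of $S\subseteq N$ as the set of players who have funds to risk. Let $X_j(S)=\Delta(A_j)$ for $j\in S$, and $X_j(S)=X_j$ otherwise. Let $B_j(S)$ be the set of actions used by some member of $X_j(S)$. We write $X(S)$, $B(S)$, $X_{-i}(S)$ and $B_{-i}(S)$ for the corresponding products.

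*Definition 5.1.* The game is *gift-connected* if, for every $S\ne N$, some profile in $B(S)$ gives a gift to a player outside $S$.

For $i\notin S$, call an action $a_i$ *withholding* if no profile $(a_i,a_{-i})$ with $a_{-i}\in B_{-i}(S)$ gives a gift to a player outside $S\cup\{i\}$. Let $W_i(S)$ be the set of withholding actions. In particular, $W_i(N\setminus\{i\})=A_i$.

*Definition 5.2.* The *floor* of player $i$ is

$$\underline w_i=\max_{\substack{S\not\ni i\\ W_i(S)\ne\emptyset}}\ \sup_{\mu\in\mathbb R_+^S}\ \min_{x_{-i}\in X_{-i}(S)}\ \max_{a_i\in W_i(S)}\Bigl[u_i-\sum_{j\in S}\mu_j(u_j-c_j)\Bigr](a_i,x_{-i}).\tag{1}$$

Here the deviator keeps everyone else outside $S$ unfunded. The multipliers $\mu_j$ price the safety constraints of the funded punishers.

*Definition 5.3.* A set $S\not\ni i$ is a *trap* for $i$ if

- (a) no profile in $B_{-i}(S)$ is a gift for $i$, and
- (b) every $x_i\in X_i$ gives positive probability to $W_i(S)$.

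The *ceiling* of $i$ is $+\infty$ if he has no trap. Otherwise it is

$$\overline w_i=\min_{S\text{ a trap for }i}\ \inf_{\mu\in\mathbb R_+^S}\ \max_{x\in X(S)}\ \min_{a_i\in W_i(S)\cap\operatorname{supp}x_i}\Bigl[u_i+\sum_{j\in S}\mu_j(u_j-c_j)\Bigr](a_i,x_{-i}).\tag{2}$$

The maximum over $x$ is attained because there are finitely many supports. Define the polytope

$$P=\{v\in V:\ \underline w_i\le v_i\le\overline w_i\text{ for all }i\}.$$

Taking $S=N\setminus\{i\}$ and $\mu=0$ in (1) shows that the floor is at least the minmax value. Restricting each punisher $j$ to $X_j$ gives an upper bound. Thus

$$c_i\le m_i\le\underline w_i\le\min_{x_{-i}\in X_{-i}(\emptyset)}\ \max_{a_i}\ u_i(a_i,x_{-i}).\tag{3}$$

Call the game *generous* if, for every $i$, some profile in $B_{-i}(\emptyset)$ is a gift for $i$. A generous game is gift-connected and has no traps.

PROPOSITION 5.4. *For every $\delta$, the payoff of every safe Nash equilibrium lies in $P$. If $S$ violates the condition in Definition 5.1, then every $j\notin S$ earns exactly $c_j$ in every profile of safe strategies.*

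PROOF. Let $\sigma$ be a safe Nash equilibrium.

*Floors.* Fix $S$ and $\mu$ as in (1), and let $r$ be the resulting min-max value. Let $i$ deviate as follows: whenever $\sigma_{-i}(h)\in X_{-i}(S)$, he plays an action in $W_i(S)$ that maximizes the bracket in (1). By induction and Lemma 4.4, no player outside $S\cup\{i\}$ ever receives a gift, and $\sigma_{-i}(h)\in X_{-i}(S)$ at every history reached. The resulting payoffs $U'$ satisfy $U'_i-\sum_{j\in S}\mu_jU'_j\ge r$. Safety gives $U'_j\ge0$. Therefore $U_i(\sigma)\ge U'_i\ge r$.

*Ceilings.* Fix a trap $S$ and multipliers $\mu$, and let $r$ be the resulting max-min value in (2). Let $i$ always choose an action in the support of $\sigma_i(h)$. Whenever $\sigma(h)\in X(S)$, let him choose a withholding one that minimizes the bracket in (2); one exists by (b). By (a), Lemma 4.4 and induction, nobody outside $S$ receives a gift, and $\sigma(h)\in X(S)$ at every history reached. Thus $U'_i+\sum_{j\in S}\mu_jU'_j\le r$, and so $U'_i\le r$.

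Every history reached has positive probability under $\sigma$. At such a history, each action in the support of $\sigma_i(h)$ yields the equilibrium continuation value. Iterating this equality gives $U'_i=U_i(\sigma)$.

*The last assertion.* Under any safe profile, Lemma 4.4 and induction show that play stays in $B(S)$. Each $j\notin S$ then always uses a member of $X_j$ against profiles that are not gifts, and earns exactly $0$. □

## 6. FINANCING PLAY FROM GIFTS

An *$L$-round plan* prescribes a mixed profile at every history of length less than $L$. It is *solvent* if all accounts, started at zero, are nonnegative after every history, including histories with deviations.

We need a solvent plan for each direction $\theta$ in payoff space. Let $e_i$ be the $i$th coordinate vector. For a unit vector $\theta$ and a prescribed profile $x$, put

$$D_\theta(x)=\begin{cases}\{(a_i,x_{-i}):a_i\in A_i\}&\text{if }\theta=-e_i,\\ \{(a_i,x_{-i}):a_i\in\operatorname{supp}x_i\}&\text{if }\theta=e_i,\\ \{x\}&\text{otherwise.}\end{cases}$$

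Play is *$\theta$-admissible* if each round's actions are drawn from some $y\in D_\theta(x)$, chosen as a function of the history. The *$\theta$-score* of a plan is the minimum of $\frac1LE\sum_{t\le L}\theta\cdot u(a^t)$ over such play.

The first lemma says that each round can either fund a new player or meet a weighted performance target.

LEMMA 6.1. *Let the game be gift-connected, $v\in P$, $\theta$ a unit vector, and $\eta\in(0,1]$. There is $\beta>0$ with the following property. For every $S\subseteq N$ and all nonnegative weights $\mu_0,(\mu_j)_{j\in S}$ of sum at most $1$, there is $x\in X(S)$ such that each $y\in D_\theta(x)$ satisfies at least one of*

$$\sum_{j\notin S}u_j(x_j,y_{-j})\ge\beta,\tag{4}$$

$$\mu_0\,\theta\cdot(u(y)-v)+\sum_{j\in S}\mu_j\,u_j(x_j,y_{-j})\ge-\eta.\tag{5}$$

PROOF. Fix $x_j^\circ$ in the relative interior of $X_j$. It has support $B_j(\emptyset)$ and earns a positive payoff against every gift. Let $\gamma>0$ be a lower bound, over all $j$, on these payoffs, on the positive probabilities in $x_j^\circ$, and on $1/|A_j|$. Let $x_j^S$ be uniform for $j\in S$ and equal to $x_j^\circ$ otherwise.

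Put $\alpha=\eta/(2n)$ and $\beta=(\alpha\gamma)^n$. To *perturb* $\hat x_j\in X_j(S)$ is to replace it by $(1-\alpha)\hat x_j+\alpha x_j^S\in X_j(S)$. Perturbing any set of players changes each expected payoff by at most $\eta$.

All terms in (4) are nonnegative. So (4) holds whenever some $j\notin S$ is prescribed a perturbed action (which includes $x_j^\circ$ itself) and $y_{-j}$ gives probability at least $(\alpha\gamma)^{n-1}$ to a gift for $j$. In particular, if all players other than $i$ are perturbed, (4) holds for $y=(a_i,x_{-i})$ whenever $a_i\notin W_i(S\setminus\{i\})$.

*Case 1: $\theta=-e_i$.* Let $S'=S\setminus\{i\}$. If $\mu_0>0$ and $W_i(S')\ne\emptyset$, let $\hat x_{-i}$ be a minimizer in (1) for $S'$ and the multipliers $\mu_j/\mu_0$. Otherwise let $\hat x_{-i}=x_{-i}^\circ$. Since $v_i\ge\underline w_i$, every $a_i\in W_i(S')$ satisfies

$$\Bigl[\mu_0(v_i-u_i)+\sum_{j\in S'}\mu_ju_j\Bigr](a_i,\hat x_{-i})\ge0.$$

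Prescribe $x_i^\circ$ and the perturbation of $\hat x_{-i}$. If (5) contains a term for $j=i$, that term is nonnegative. Thus actions in $W_i(S')$ satisfy (5), and all others satisfy (4).

In the remaining cases $\theta$ is not of the form $-e_i$.

*Case 2: $S=N$.* Prescribe a pure profile $a$ maximizing $\mu_0\,\theta\cdot(u(a)-v)+\sum_j\mu_ju_j(a)$. Then $D_\theta(a)=\{a\}$. The maximum is nonnegative because $v\in V$ and $v\ge0$.

*Case 3: $S\ne N$, and $\theta$ is not of the form $e_i$.* Prescribe $x^S$. Gift-connectedness gives (4).

*Case 4: $S\ne N$ and $\theta=e_i$.* There are four possibilities.

- If $i\in S$, take $a\in B(S)$ that gives a gift to a player outside $S$, and prescribe $(a_i,x_{-i}^S)$. Then (4) holds.
- If $i\notin S$ and trap condition (a) fails, prescribe $x^S$. Player $i$'s own term gives (4), whichever action he takes.
- If $i\notin S$ and (b) fails, prescribe $x_{-i}^S$ and some $x_i\in X_i$ that avoids $W_i(S)$. Then (4) holds.
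- Otherwise $S$ is a trap. Let $\hat x$ be a maximizer in (2) for the multipliers $\mu_j/\mu_0$, or let $\hat x=x^\circ$ if $\mu_0=0$. Prescribe $\hat x_i$ and the perturbation of $\hat x_{-i}$. Since $v_i\le\overline w_i$, withholding actions in the support of $\hat x_i$ satisfy (5). The other actions in the support satisfy (4). □

We now fund the players one at a time. Each newly funded player receives a much smaller allowance than his predecessors, so they can afford the rounds spent funding him.

PROPOSITION 6.2. *Let the game be gift-connected, $v\in P$, $\theta$ a unit vector, and $\epsilon>0$. Some solvent plan has $\theta$-score at least $\theta\cdot v-\epsilon$.*

PROOF. We prove the following claim by downward induction on $S$. The proposition is the case $S=\emptyset$, $H=L$.

*Claim.* For all $\epsilon,b>0$, all sufficiently large $L$, and all $0\le H\le L$, there is an $H$-round plan such that

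- (i) after every history, $k_j\ge-bL$ for $j\in S$ and $k_j\ge0$ for $j\notin S$;
- (ii) $E\sum_{t\le H}\theta\cdot(u(a^t)-v)\ge-\epsilon L$ under all $\theta$-admissible play.

We will choose $\eta\in(0,1]$ and $b'\in(0,b/4]$ below. Let $\beta$ be given by Lemma 6.1. Define a vector of deficits, indexed by $\{0\}\cup S$, by

$$Z_0^t=\sum_{s\le t}\theta\cdot(v-u(a^s)),\qquad Z_j^t=-k_j^t.$$

Write $Z^+$ for the coordinatewise positive part of $Z$. Algorithm 1 defines the plan.

> **Algorithm 1.** Plan for the funded set $S$ with parameters $(\epsilon,b)$
>
> While rounds remain:
>
> 1. If some $j\in S$ has $k_j\le-bL/2$, *abort*: prescribe $x^\circ$ in all remaining rounds.
> 2. Otherwise, if some $j\notin S$ has $k_j\ge b'L$, *promote* the first such $j$: for the remaining rounds, start the plan for $S\cup\{j\}$ with parameters $(\epsilon/2,b')$ and the same $L$.
> 3. Otherwise, prescribe for one round the profile of Lemma 6.1 with weights $\mu=Z^+/\|Z^+\|_1$, or $\mu=0$ if $Z^+=0$.

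Let $\tau$ be the number of rounds played under step 3 for $S$.

We first check (i). Up to time $\tau$, accounts outside $S$ do not decrease, and accounts in $S$ stay above $-bL/2-1$. After an abort no account decreases. After a promotion, members of $S\cup\{j\}$ fall at most $b'L$ below their levels at time $\tau$, and the others do not fall below theirs. So (i) holds once $L\ge4/b$.

For (ii), let $R$ count the rounds up to $\tau$ in which (4) holds. Each such round adds at least $\beta$ in conditional expectation to the total of the accounts outside $S$. That total never decreases up to time $\tau$, when it is at most $n(b'L+1)$. Hence

$$E[R]\le n(b'L+1)/\beta.$$

An increment $d$ of $Z$ satisfies

$$\|(Z+d)^+\|_2^2\le\|Z^+\|_2^2+2Z^+\!\cdot d+\|d\|_2^2.\tag{6}$$

We have $\|d\|_\infty\le2$, $\|d\|_2^2\le n+4$, and $\|Z^+\|_1\le(n+2)L$. In a round satisfying (5), the conditional expectation of $Z^+\!\cdot d$ is at most $\eta(n+2)L$. Every other round is counted by $R$ and has $Z^+\!\cdot d\le2(n+2)L$. Summing (6) gives

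$$\frac{E\|(Z^\tau)^+\|_2^2}{L^2}\le 2\eta(n+2)+\frac{4n(n+2)(b'+1/L)}{\beta}+\frac{n+4}{L}=:\zeta^2.$$

We can make $\zeta$ arbitrarily small by choosing first $\eta$, then $b'$, and then $L$.

The first $\tau$ rounds contribute at least $-\zeta L$ to the expectation in (ii). By Markov's inequality, an abort has probability at most $4\zeta^2/b^2$, and it costs at most $2L$. By induction, a promotion costs at most $\epsilon L/2$ in conditional expectation. So (ii) holds when $\zeta+8\zeta^2/b^2\le\epsilon/2$. □

## 7. A CHARACTERIZATION OF SAFE EQUILIBRIUM PAYOFFS

We first enforce a plan with terminal transfers. We then deliver the transfers through continuation play.

LEMMA 7.1. *Let $s$ be an $L$-round plan with $\theta$-score $r$. There is $\xi:A^L\to\mathbb R^n$ with $\theta\cdot\xi\le0$ such that $s$ is subgame perfect in the $L$-round game with payoff vector $\sum_tu(a^t)+\xi$. Its expected payoff vector $Lz$ in that game satisfies $\theta\cdot z=r$.*

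PROOF. Write $h^t$ for the history before round $t$.

Suppose first that $\theta$ has at least two nonzero coordinates. For each $j$ choose $p(j)\ne j$ with $\theta_{p(j)}\ne0$. Let $F_j(h)$ be $j$'s expected sum of remaining stage payoffs under $s$. Let

$$Q_j(h,a_j)=E[u_j(a)+F_j(h,a)],\tag{7}$$

where $a_{-j}$ is drawn from $s_{-j}(h)$. Put

$$\Lambda_j=\sum_t\bigl(Q_j(h^t,a_j^t)-F_j(h^t)\bigr),\qquad \xi=\sum_j\Lambda_j\Bigl(\frac{\theta_j}{\theta_{p(j)}}e_{p(j)}-e_j\Bigr).$$

Then $\theta\cdot\xi=0$. Suppose that all players other than $j$ follow $s$ from $h$. By backward induction, $j$'s remaining stage payoffs minus the remaining terms of $\Lambda_j$ have expectation $F_j(h)$, whatever he does. The remaining terms of $\Lambda_l$ for $l\ne j$ have mean zero. So every player is indifferent at every history. Under $s$ we have $E[\xi]=0$, which gives $\theta\cdot z=r$.

Now suppose $\theta=\pm e_i$. For $j\ne i$ put $\xi_j=-\sum_tu_j(a^t)$, making $j$ indifferent. Define $F_i$ and $Q_i$ backward, using (7) and $F_i=0$ at terminal histories, as follows.

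- If $\theta=-e_i$, let $F_i(h)=\max_{a_i}Q_i(h,a_i)$ and $\xi_i=\sum_t\bigl(F_i(h^t)-Q_i(h^t,a_i^t)\bigr)$.
- If $\theta=e_i$, let $F_i(h)=\min_{a_i\in\operatorname{supp}s_i(h)}Q_i(h,a_i)$ and $\xi_i=-\sum_t\bigl(Q_i(h^t,a_i^t)-F_i(h^t)\bigr)^+$.

In both cases $\theta\cdot\xi\le0$. Counting current and future terms of $\xi_i$, every action at $h$ is worth at most $F_i(h)$, with equality on the support of $s_i(h)$. So $s$ is subgame perfect and $Lz_i=F_i(\emptyset)$. The recursion for $F_i$ is the dynamic program for the worst $\theta$-admissible play, so $\theta\cdot z=r$. □

LEMMA 7.2. *Let $C$ be a closed ball of positive radius. Suppose that for every unit $\theta$ some solvent plan has $\theta$-score greater than $\max_{v\in C}\theta\cdot v$. Then, for all $\delta$ close enough to $1$, every $v\in C$ is the payoff of a safe subgame-perfect equilibrium. The equilibrium concatenates plans from a finite subfamily that does not depend on $\delta$.*

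PROOF. For each $\theta$, Lemma 7.1 gives a tuple $(L,s,\xi,z)$ with

$$\theta\cdot\bigl(\xi(h)-L(z-v)\bigr)<0\quad\text{for all }h\in A^L,\ v\in C.$$

The same tuple works for nearby directions. By compactness, finitely many tuples serve all directions, with the left side at most some $-\kappa<0$.

Let $C$ have center $v^\circ$ and radius $\rho$. Given a promised payoff $v\in C$, play the plan that serves $\theta=(v-v^\circ)/\|v-v^\circ\|_2$, using any direction if $v=v^\circ$. After the resulting history $h$, promise

$$v'=v+(1-\delta)\delta^{-L}d(h),\qquad d(h)=\xi(h)-L(z-v)+\sum_{t\le L}(1-\delta^{t-1})(u(a^t)-v).$$

The vectors $d(h)$ are uniformly bounded, and $\theta\cdot d(h)\le-\kappa/2$ for $\delta$ near $1$. If $\|v-v^\circ\|_2\ge\rho/2$, then

$$\|v'-v^\circ\|_2^2\le\|v-v^\circ\|_2^2-(1-\delta)\rho\kappa/2+O((1-\delta)^2).$$

Otherwise $\|v'-v^\circ\|_2\le\rho/2+O(1-\delta)$. So for $\delta$ near $1$ we always have $v'\in C$, and the construction can be repeated forever.

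Direct substitution gives

$$(1-\delta)\sum_{t\le L}\delta^{t-1}u(a^t)+\delta^Lv'=v+(1-\delta)\Bigl[\sum_{t\le L}u(a^t)+\xi(h)-Lz\Bigr].$$

The bracket has mean zero under $s$. Since promises are bounded, they equal the actual continuation payoffs. The identity also shows that incentives within a block are those of Lemma 7.1, so no single deviation is profitable. Finally, each account is a sum of nonnegative block accounts, and Lemma 4.3 gives safety. □

THEOREM 7.3 (FOLK THEOREM FOR SAFE STRATEGIES). *Consider a finite game, repeated with perfect monitoring, and guarantees $c\le m$. Let $\mathrm{NE}_\delta$ and $\mathrm{SPE}_\delta$ be the sets of payoffs of safe Nash equilibria and safe subgame-perfect equilibria.*

1. *For every $\delta$, $\ \mathrm{SPE}_\delta\subseteq\mathrm{NE}_\delta\subseteq P$.*
2. *Suppose the game is gift-connected and $P$ has nonempty interior. Then every compact subset of the interior of $P$ lies in $\mathrm{SPE}_\delta$ for all $\delta$ close enough to $1$. Hence both sets converge to $P$ in Hausdorff distance. The equilibrium strategies can be chosen to meet their guarantees over every finite horizon as well.*
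3. *If either hypothesis of part 2 fails, one hyperplane contains $\mathrm{NE}_\delta$ for every $\delta$.*

PROOF. Parts 1 and 3 follow from Proposition 5.4, since a convex set with empty interior lies in a hyperplane.

For part 2, take a closed ball $C$ in the interior of $P$. For every unit $\theta$, some $v\in P$ has $\theta\cdot v>\max_{v'\in C}\theta\cdot v'$. Proposition 6.2 therefore supplies the plans required by Lemma 7.2. Finitely many such balls cover any compact subset of the interior, and $P$ is the closure of its interior. Lemma 4.3 gives the statement about finite horizons. □

### 7.1. Approximate safety

Let $c_j=m_j-\epsilon$ for all $j$, with $\epsilon>0$. Every profile is then a gift. So the game is generous, and only $S=N\setminus\{i\}$ occurs in (1). As $\epsilon\downarrow0$, the floor increases to

$$w_i^*=\sup_{\mu\ge0}\ \min_{x_{-i}}\ \max_{a_i}\Bigl[u_i-\sum_{j\ne i}\mu_j(u_j-m_j)\Bigr](a_i,x_{-i}),$$

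because the suprema over $\epsilon$ and $\mu$ commute. Theorem 7.3 gives the following.

COROLLARY 7.4. *Suppose $P^*=\{v\in V:v\ge w^*\}$ has nonempty interior. With guarantees $m_j-\epsilon$, the sets of safe equilibrium payoffs converge to $P^*$ as first $\delta\to1$ and then $\epsilon\downarrow0$.*

A small tolerance for risk thus removes the ceilings and the need for gifts. It need not restore the classical folk theorem, as Chicken shows.

### 7.2. Examples

In the Prisoner's Dilemma, mutual defection gives no gifts, so exactly safe players defect forever. With any positive tolerance, (3) shows that the floors equal the defection payoffs. The limit set is then the whole classical one.

In Figure 2 the game is gift-connected. The only trap is $S=\emptyset$ for player 1, and it gives $\overline w_1=1$. By (3), $\underline w_1=0$. For player 2, the set $S=\emptyset$ contributes $1/2$ to (1). The set $S=\{1\}$ contributes no more, since player 1 can use H when $\mu\le1/2$ and the uniform mixture otherwise. The limit set is therefore exactly

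$$\{v\in V:\ 0\le v_1\le1,\ v_2\ge1/2\}.$$

| | C | D | O |
|---|---|---|---|
| **C** | 4 | −2 | −1 |
| **D** | 5 | −1 | 2 |
| **O** | 1 | 0 | 1 |

*Fig. 3. Row payoffs in a symmetric Prisoner's Dilemma with an outside option.*

In Figure 3, take $c=m=0$. The unique maximin action O is itself a gift, so the game is generous. The only action that is not a gift is D. Formulas (1) and (3) give floors of $2$, although the minmax values are $0$. The limit set is $\{v\in V:v_1,v_2\ge2\}$. In particular, exactly safe equilibria approach the payoff of mutual cooperation.

## 8. EXACT SAFETY IN LARGE RANDOM GAMES

The examples show that safety can be very restrictive. In large random games the restrictions disappear.

PROPOSITION 8.1. *Fix $n$. Give each player $q$ actions, draw all payoffs independently and uniformly from $[-1,1]$, and let $c=m$. As $q\to\infty$, the hypotheses of Theorem 7.3(2) hold with probability tending to $1$. Both $P$ and the set of feasible payoffs that dominate the minmax values converge in probability to $[0,1]^n$.*

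PROOF. Put $M=q^{n-1}$ and $\lambda=\sqrt{(\log q)/q}$. We write $O_p$ for bounds in probability. View $u_j$ as a zero-sum game with $q$ rows and independent columns $Y_1,\dots,Y_M$. Almost surely it is nondegenerate and all its square submatrices are nonsingular. Its optimal strategies are then unique and have supports of equal size $k$. The columns that are not gifts are exactly those in the minimizer's support. Let $x_j$ be the maximin strategy.

*Maximin strategies are spread out.* Hoeffding's inequality and a union bound, applied to uniform strategies, give $|m_j|=O_p(\lambda)$. Write $r^-=\max(-r,0)$. The standard symmetrization and contraction inequalities give

$$\sup_{x\in\Delta(A_j)}\Bigl|\frac1M\sum_b(x\cdot Y_b)^--E(x\cdot Y_1)^-\Bigr|=O_p(\lambda).$$

For fixed $x$, the variable $x\cdot Y_1$ is symmetric, has variance $\|x\|_2^2/3$, and has fourth moment at most $\|x\|_2^4/3$. Hölder's inequality then gives $E(x\cdot Y_1)^-\ge\|x\|_2/6$. Since $(x_j\cdot Y_b)^-\le|m_j|$ for all $b$, we obtain $\|x_j\|_2=O_p(\lambda)$.

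*Floors vanish.* The profile $x_{-i}$ is independent of $u_i$. Hoeffding's inequality gives $\max_{a_i}|u_i(a_i,x_{-i})|=O_p(\lambda\sqrt{\log q})$. By (3), the floors tend to $0$ in probability, and so do the minmax values.

*The game is generous.* We first show that $k\le0.95M$ with probability tending to $1$. For $n\ge3$ this follows from $k\le q$. For $n=2$, the optimal supports define a $k\times k$ submatrix $G$ such that all entries of $G^{-1}\mathbf 1$ have the same strict sign. By symmetry under changes of column signs, a fixed submatrix has this property with probability at most $2^{1-k}$. Moreover,

$$\sum_{k\ge0.95q}\binom qk^2\,2^{1-k}\longrightarrow0.$$

Given $k$, the set of profiles that are not gifts for $i$ is a uniformly random $k$-subset of $A_{-i}$, independent of $B_{-i}(\emptyset)$. If $k\le0.95M$, it contains $B_{-i}(\emptyset)$ with conditional probability at most $0.95^{|B_{-i}(\emptyset)|}$. For $j\ne i$ we have $|B_{-i}(\emptyset)|\ge\|x_j\|_2^{-2}$, which tends to infinity in probability. So the game is generous with probability tending to $1$.

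Finally, $V$ tends to $[-1,1]^n$ in probability. The convergence statements follow, and $P$ has nonempty interior with probability tending to $1$. □

## 9. SAFE EQUILIBRIA THAT ALSO EXPLOIT

We now ask for agents that are exactly safe, are in equilibrium with each other, and exploit naive opponents. Throughout this section there are two players $i$ and $j$, the guarantees are $c=m$, and the game is generous.

*Definition 9.1.* A strategy of $j$ is *$\epsilon$-exploiting* if it earns at least $\max_{a_j}u_j(a_j,y)-\epsilon$ against the repetition of every $y\in\Delta(A_i)$ that gives a gift with probability at least $\epsilon$.

By Lemma 4.4, some restriction to gift-giving opponents is unavoidable. Let $\mathrm{BR}(y)$ be the set of $j$'s pure best responses to $y$, and define

$$\ell_i=\sup_{y\in\Delta(A_i)}\ \min_{a_j\in\mathrm{BR}(y)}u_i(y,a_j),\qquad P'=\{v\in P:\ v_1\ge\ell_1,\ v_2\ge\ell_2\}.$$

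Thus $\ell_i$ is $i$'s Stackelberg payoff with adverse tie-breaking. It is well known that a learner concedes this payoff; see, for example, Deng et al. [2019]. We show that this is the only additional cost of exploitation.

THEOREM 9.2. *Consider a generous two-player game with $c=m$.*

1. *For every $\eta>0$ there is $\epsilon>0$ such that, for every $\delta$, every safe Nash equilibrium in $\epsilon$-exploiting strategies has a payoff $v\in P$ with $v_i\ge\ell_i-\eta$ for both players.*
2. *Let $\epsilon>0$ and let $v$ be in the interior of $P'$. For all $\delta$ close enough to $1$, $v$ is the payoff of a safe subgame-perfect equilibrium in $\epsilon$-exploiting strategies.*

PROOF. *Part 1.* A small change in $y$ cannot enlarge $\mathrm{BR}(y)$. So some full-support $y$ earns at least $\ell_i-\eta/2$ against every best response. It gives gifts with positive probability. Let every action outside $\mathrm{BR}(y)$ cost $j$ at least $g>0$. For small $\epsilon$, an $\epsilon$-exploiting strategy facing $y$ uses those actions with discounted frequency at most $\epsilon/g$. Repeating $y$ thus earns at least $\ell_i-\eta/2-2\epsilon/g$. Proposition 5.4 gives $v\in P$.

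*Part 2.* Take a closed ball $C$ around $v$ in the interior of $P'$. We construct the plans required by Lemma 7.2 so that each player's part is $(\epsilon/2)$-exploiting in average payoff over the block. This suffices. Only finitely many plans are used, so their discounted and undiscounted averages differ by less than $\epsilon/2$ for $\delta$ near $1$.

*A routine for player $j$.* Consider the vector

$$d(x_j,a_i)=\Bigl(u_i(a_i,x_j)-\ell_i,\ \bigl(u_j(a_j,a_i)-u_j(x_j,a_i)\bigr)_{a_j\in A_j}\Bigr).$$

For every mixed $y$, a suitable best response makes $d(x_j,y)\le0$. By the minimax theorem, for every nonnegative weight vector $\mu$ some $x_j$ has $\mu\cdot d(x_j,a_i)\le0$ for all $a_i$. Let $\mu$ be the positive part of the running sum of $d$. By (6), every coordinate of that sum stays at most $C_0\sqrt L$ for $L$ rounds, along every history, where $C_0$ depends only on the game. Call this *Blackwell's rule*.

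Since $c=m$, some action of $i$ is not a gift. By (1) with $S=\emptyset$, some $\hat x_j\in X_j$ holds $i$ to at most $\underline w_i$ on all such actions. Fix a small $\alpha>0$. The routine plays $(1-\alpha)\hat x_j+\alpha x_j^\circ$ until it has added $C_0\sqrt L$ to $j$'s account, and then switches to Blackwell's rule. Over at most $L$ rounds it has three properties.

- It is solvent. Under Blackwell's rule the account trails that of the fixed strategy $x_j^\circ$ by at most $C_0\sqrt L$.
- It holds $i$ to at most $\max(\underline w_i,\ell_i)+2\alpha$ per round, plus $O(\sqrt L)$ in total. Indeed, only $O(\sqrt L)$ gifts can precede the switch.
- Against a stationary $y$ as in Definition 9.1, the expected number of rounds before the switch is $O(\sqrt L)$. The routine therefore earns the best-response payoff up to a total error of $O(\sqrt L)$, uniformly in $y$.

For $\theta=-e_i$, let both players run their routines. For small $\alpha$ and large $L$ this plan has the required score and exploitation guarantee.

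*A plan for the other directions.* Choose $\tilde v\in P'$ with $\theta\cdot\tilde v>\max_{v'\in C}\theta\cdot v'$. Fix a sequence of pure profiles whose first $t$ payoff vectors sum to $t\tilde v+O(1)$ for all $t$. Let $K=\lceil\log L\rceil$. The plan has four steps.

1. Both players play $x^\circ$ for $K^3$ rounds.
2. For $K^2$ rounds, each player whose account was at least $2K^2$ after step 1 plays a fixed pure gift. Any other player continues with his part of $x^\circ$.
3. For $2K$ rounds, each player is asked to alternate between two fixed distinct actions.
4. The players are asked to follow the fixed sequence of pure profiles.

In steps 3 and 4, a player complies if his account is at least $1$, and otherwise plays his part of $x^\circ$. As soon as a realized action differs from the one requested, both players run their routines for the rest of the block. This plan is solvent.

Suppose that $j$ follows the plan and $i$ chooses within the prescribed supports. By generosity, $i$'s account exceeds $2K^2$ after step 1 with probability $1-o(1)$. On that event both accounts are at least $\gamma K^2$ after step 2, with $\gamma$ as in Lemma 6.1: a player either began that step with at least $2K^2$ or collected $K^2$ gifts during it. Since $\tilde v\ge0$, these funds cover steps 3 and 4 for large $L$. All prescriptions in those steps are then pure, so the average payoff is $\tilde v+o(1)$. This gives the required score.

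A stationary opponent completes the alternation in step 3 with probability at most $4^{-K}$. Otherwise the routine starts within $O(K^3)=o(L)$ rounds. So each player's part is $(\epsilon/2)$-exploiting for large $L$. □

In Figure 3 we have $\ell_1=\ell_2=2$, so $P'=P$. Agents in that game can be exactly safe, come arbitrarily close to the cooperative payoff in equilibrium, and exploit stationary gift-giving opponents.

## 10. CONCLUSIONS AND FUTURE RESEARCH

Under perfect monitoring, we determined when a full-dimensional folk theorem survives the requirement of safety, and which payoffs it then supports. Gifts decide whether players can leave their maximin strategies, how severely they can punish, and how much they can be rewarded. The resulting restrictions eliminate every equilibrium in some games, yet they vanish asymptotically in large games with independent uniform payoffs.

Several questions remain. When the game is not gift-connected or $P$ has empty interior, we give necessary conditions but do not determine the limit set in general. The discount factors required by our construction may be very close to $1$, and we do not know the best rate of convergence. It would also be useful to extend Theorem 9.2 to more players, and to treat imperfect monitoring, where players may disagree about which gifts have been given.

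## REFERENCES

D. Abreu, D. Pearce, and E. Stacchetti. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

S. Athey and I. Segal. 2013. An efficient dynamic mechanism. *Econometrica* 81.

R. J. Aumann and M. Maschler. 1972. Some thoughts on the minimax principle. *Management Science* 18.

D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

C. Cavounidis, S. Ghosh, J. Hörner, E. Solan, and S. Takahashi. 2025. Blackwell equilibrium in repeated games. arXiv:2501.05481.

C. d'Aspremont and L.-A. Gérard-Varet. 1979. Incentives and incomplete information. *Journal of Public Economics* 11.

Y. Deng, J. Schneider, and B. Sivan. 2019. Strategizing against no-regret learners. In *NeurIPS*.

D. Fudenberg, D. Kreps, and E. Maskin. 1990. Repeated games with long-run and short-run players. *Review of Economic Studies* 57.

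D. Fudenberg, D. Levine, and E. Maskin. 1994. The folk theorem with imperfect public information. *Econometrica* 62.

D. Fudenberg and E. Maskin. 1986. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54.

S. Ganzfried. 2022. Safe equilibrium. arXiv:2201.04266.

S. Ganzfried and T. Sandholm. 2015. Safe opponent exploitation. *ACM Transactions on Economics and Computation* 3.

J. Hörner, T. Sugaya, S. Takahashi, and N. Vieille. 2011. Recursive methods in discounted stochastic games: An algorithm for δ → 1 and a folk theorem. *Econometrica* 79.

P. McCracken and M. Bowling. 2004. Safe strategies for agent modelling in games. In *AAAI Fall Symposium on Artificial Multi-agent Learning*.

A. Müller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher. 2025. Best of both worlds: Regret minimization versus minimax play. In *ICML*.

R. Powers, Y. Shoham, and T. Vu. 2007. A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning* 67.

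C. Roman, M. Dennis, A. Critch, and S. Russell. 2021. Accumulating risk capital through investing in cooperation. In *AAMAS*.
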